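# Local Optima of Tensor Canonical Correlation Analysis in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing a local optimum in tensor canonical correlation analysis (TCCA). We show that alternating least squares (ALS), warm-started along a random walk of data sets that ends at the observed data, comes within distance $\epsilon$ of a nondegenerate local maximum in polynomially many sweeps, with logarithmic dependence on $1/\epsilon$. This holds with high probability for arbitrary data carrying an inverse-polynomial amount of noise. It needs no signal model, no eigengap, and only a sample size proportional to the number of loading parameters. Without noise the problem is CLS-hard. With noise, plain ALS can still take exponential time from a bad start. The positive result also covers the higher-order power method and gradient ascent for general smooth functions on a sphere.

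## 1 Introduction

Canonical correlation analysis [10] finds maximally correlated projections of two data sets. For matrix or tensor observations one can restrict the projections to have rank one [16, 5]. This reduces the number of parameters, but replaces an eigenvalue problem by a non-convex one.

Chen, Kolar and Tsay [5] solve the problem by ALS and prove convergence to a stationary point through the Łojasiewicz inequality. Their rate is asymptotic and depends on an unknown exponent and unknown constants. Their error bound for inexact updates grows exponentially with the number of iterations. This leaves open whether a locally optimal pair of loadings can be computed efficiently.

Finding a small gradient is easy, but such a point can be far from every local optimum. The usual remedy is to show that noise makes all critical points well conditioned. That approach fails here. There can be exponentially many candidates, and some remain exponentially close to degenerate after noise is added.

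We instead make the algorithm select a well-conditioned optimum. Let the data follow a random walk with step size $\delta$, and re-optimize after each step. Near a well-conditioned maximum, re-optimizing gains about $\delta^2$. Elsewhere it gains much more. Since a correlation is bounded, the iterate must spend most of its time near well-conditioned maxima. When the data have a smooth density, the walk can be arranged to end at the observed data at a typical time.

### 1.1 Main Contributions

- We prove a smoothed polynomial bound for a general class of ascent methods run with this continuation (Theorem 4.1).
- We apply it to TCCA of every order, with any smooth data distribution satisfying a restricted eigenvalue condition (Theorem 4.4). Arbitrary data with Gaussian noise qualify once $n\ge4\sum_jd_j+4$ (Corollary 4.5).
- After continuation, the error caused by inexact updates is bounded uniformly in time (Proposition 4.3).
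- We prove CLS-hardness for noiseless data, and an exponential lower bound for plain ALS from a worst-case start on noisy data (Section 5).

## 2 Related works

For the higher-order power method (HOPM), convergence is proved in [19], examples with different rates are given in [7], and linear convergence for generic tensors is proved in [12]. None of these bounds the running time by a polynomial. Quantitative results assume structure, such as a planted spike [20], an orthogonal or incoherent decomposition [11], or a probabilistic model with a good start (the later version of [5]). To our knowledge, no polynomial bound for approximating an actual local maximum was known even for a Gaussian tensor of order three.

Perturbed gradient descent finds approximate second-order stationary points in time polynomial in $1/\epsilon$ [13]. Proximity to a local optimum then follows from a quantitative strict saddle assumption, which we do not make. In the worst case, accurate continuous local search is complete for the class CLS, which equals PPAD $\cap$ PLS [8].

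Smoothed analysis is due to Spielman and Teng [18]. The polynomial bounds for $k$-means [2] and for local max-cut on complete graphs [1] hold from every start. Theorem 5.2 rules out such a bound for ALS. Beier and Vöcking [3] show that noise isolates the global optimum of a discrete problem, whereas we must control an optimum that an algorithm can find.

Homotopy methods solve complex polynomial systems in average or smoothed polynomial time [4, 15], but their solutions need not be real. The real algorithm of [17] treats underdetermined systems.

Lemma 4.2 adapts the coupling argument of [13] and the "improve or localize" principle of [14]. Our accounting along a random walk is related to perturbed-leader analyses in online learning [6].

## 3 Preliminaries

### 3.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and data sets, and is the operator norm for matrices and derivatives. We write $\mathrm{poly}(\cdot)$ for a polynomial with absolute degree and coefficients. Upper bounds count exact arithmetic operations, and all sets and maps are assumed measurable.

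Let $\mathcal M$ be a product of $b$ unit spheres of positive dimension. For $x\in\mathcal M$ and a tangent vector $z$, meaning that $z_j\perp x_j$ for each $j$, put

$$x\oplus z=\big((x_j+z_j)/\|x_j+z_j\|\big)_{j\le b}.$$

The map $z\mapsto x\oplus z$ is 1-Lipschitz. Its inverse is 2-Lipschitz within distance $1/4$ of $x$.

### 3.2 Tensor CCA

The observations are tensors $\mathcal X_t,\mathcal Y_t\in\mathbb R^{d_1\times\cdots\times d_m}$, $t\le n$, with all $d_j\ge2$. Their vectorizations are the rows of $\mathbf X$ and $\mathbf Y$. We regard $w=(\mathbf X,\mathbf Y)$ as a vector in $\mathbb R^N$, where $N=2n\prod_jd_j$.

For unit loadings $x=(U_1,V_1,\dots,U_m,V_m)$, let $u=U_1\otimes\cdots\otimes U_m$ and $v=V_1\otimes\cdots\otimes V_m$. TCCA maximizes

$$\rho(x,w)=\frac{\langle\mathbf Xu,\mathbf Yv\rangle}{\|\mathbf Xu\|\,\|\mathbf Yv\|}.$$

Write $\mathbf Xu=\mathbf X_jU_j$, where $\mathbf X_j$ is the contraction of the data with the other loadings. ALS replaces $U_j$ by the normalization of $\mathbf X_j^\dagger\mathbf Yv$, and treats $V_j$ symmetrically. A *sweep* updates $U_1,V_1,\dots,U_m,V_m$ in order. Undefined updates are skipped.

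We call the data **$\kappa$-regular** if $\|\mathbf X\|,\|\mathbf Y\|\le\kappa$ and

$$\|\alpha_1\mathbf Xu+\alpha_2\mathbf Yv\|\ge1/\kappa$$

for all unit rank-one $u,v$ and all $\alpha_1^2+\alpha_2^2=1$. This allows singular sample covariance matrices.

### 3.3 Smooth Distributions

A random vector $w$ is **$\sigma$-smooth** if, for every fixed $h$, the total variation distance between $w$ and $w+h$ is at most $\|h\|/\sigma$. Any random vector plus independent $N(0,\sigma^2\mathbf I)$ noise has this property.

We also need a fact about a uniform point $\xi$ in the unit ball of $\mathbb R^N$. If a set $E$ meets every line in one fixed direction in a set of diameter at most $t$, then

$$\Pr(\xi\in E)\le Nt.\tag{1}$$

Indeed, its volume inside the ball is at most $t\,\mathrm{vol}(B^{N-1})$, and the ball contains a double cone of volume $2\,\mathrm{vol}(B^{N-1})/N$.

### 3.4 Ascent Methods

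Consider an objective $f(x,w)$ and an update map $S_w:\mathcal M\to\mathcal M$. Fix a level $\ell$ and a set $\mathcal W\subset\mathbb R^N$ with $|f|\le1$ on $\mathcal M\times\mathcal W$. Let

$$\Omega=\{(x,w):w\in\mathcal W,\ f(x,w)\ge\ell\}.$$

At a pair $(x,w)$, define $F(z,h)=f(x\oplus z,w+h)$ and

$$g=\nabla_zF(0,0),\qquad \mathbf H=\nabla_z^2F(0,0),\qquad \mathbf J=D_h\nabla_zF(0,0).$$

Thus $g$ and $\mathbf H$ are the Riemannian gradient and Hessian. We require the following at every $(x,w)\in\Omega$, with one constant $L$.

- **Smoothness (C1).** On $\|z\|,\|h\|\le1/L$, the function $F$ is $C^3$ and its first three derivatives have norm at most $L$.
- **Sensitivity to the data (C2).** $\mathbf J\mathbf J^\top\succeq L^{-2}\mathbf I$.
- **Sufficient ascent (C3).** The point $x'=S_w(x)$ is joined to $x$ by a path on which $f(\cdot,w)\ge f(x,w)$, and
$$f(x',w)-f(x,w)\ge L^{-1}\big(\|x'-x\|^2+\|g\|^2\big).$$
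- **Linearization (C4).** For each $0<r\le1/L$ there is a matrix $\mathbf M$ with $\mathbf M+\mathbf M^\top+\mathbf H\succeq0$ such that
$$\|\nabla_zF(z,h)-\mathbf M(z'-z)\|\le Lr^2$$
whenever $\|z\|,\|z'\|,\|h\|\le r$ and $S_{w+h}(x\oplus z)=x\oplus z'$.

A pair $(x,w)$ is **interior** if $f(x,w)\ge\ell+1/L$ and $\mathcal W$ contains the ball of radius $1/L$ about $w$. All these conditions remain true when $L$ increases. None assumes that critical points are nondegenerate.

## 4 Alternating Least Squares with Continuation

### 4.1 Algorithm

> **Algorithm 1: Ascent with random continuation**
>
> **Input:** data $w$, an integer $L$, an initialization rule $\iota$.
>
> 1. Set $\delta=L^{-110}$, $K=L^{214}$ and $T=L^{34}$.
> 2. Independently draw $\nu$ uniformly from $\{1,\dots,K\}$ and $\xi_1,\dots,\xi_K$ uniformly from the unit ball of $\mathbb R^N$.
> 3. Set $w_0=w-\delta(\xi_1+\cdots+\xi_\nu)$ and $x_0=\iota(w_0)$.
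> 4. For $k=1,\dots,\nu$, set $w_k=w_{k-1}+\delta\xi_k$, and obtain $x_k$ from $x_{k-1}$ by $T$ applications of $S_{w_k}$.
>
> **Output:** $x^{(0)}=x_\nu$ and $x^{(t+1)}=S_w(x^{(t)})$ for $t\ge0$.

Since $w_\nu=w$, the output concerns the observed data exactly. Since $K\delta^2=L^{-6}$, the whole walk typically stays very close to those data. The rule $\iota$ may be any heuristic, including the initialization of [5], provided that it is applied to $w_0$. The exponents are chosen to simplify the proof.

### 4.2 Convergence Analysis

**Assumption 1.** The data $w$ are $\sigma$-smooth. Conditions (C1)–(C4) hold with an integer $L\ge\max\{100,N,1/\sigma\}$. The pair $(\iota(w),w)$ is interior with probability at least $1-\beta$.

**Theorem 4.1.** *Under Assumption 1, with probability at least $1-\beta-5/L$ there is a local maximum $x^*$ of $f(\cdot,w)$ such that*

$$\mathbf H(x^*,w)\preceq-\tfrac12L^{-16}\mathbf I,\qquad \|x^{(t)}-x^*\|\le\exp\!\big(-t/(2L^{17})\big)\quad(t\ge0),$$

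*and $f(x^*,w)\ge f(x_0,w_0)-1/L$. In particular, distance $\epsilon$ is reached within $L^{248}+\lceil2L^{17}\log(1/\epsilon)\rceil$ updates.*

*Proof.* Put $\gamma=L^{-16}$. A *stage* started at $(x,w)$ draws $\xi$ and applies $S_{w+\delta\xi}$ to $x$ a total of $T$ times. Its *gain* is the resulting increase in $f(\cdot,w+\delta\xi)$. We call the stage *quiet* if its gain is at most $L^8\delta^2$.

**Lemma 4.2.** *Suppose that $(x,w+h)\in\Omega$ for all $\|h\|\le\delta$. If $\mathbf H(x,w)$ has an eigenvalue greater than $-\gamma$, then a stage started at $(x,w)$ is quiet with probability at most $4/L$.*

*Proof.* Consider a quiet stage. By (C3), its squared step lengths and squared gradient norms sum to at most $L^9\delta^2$. By Cauchy–Schwarz, its iterates have the form $x\oplus z_t$ with

$$\|z_t\|\le\sqrt t\,L^5\delta\le r:=L^{22}\delta,\qquad 0\le t\le T.\tag{2}$$

Let $y_t=g+\delta\mathbf J\xi+\mathbf Hz_t$. By (C1), $y_t$ differs from $\nabla_zF(z_t,\delta\xi)$ by at most $Lr^2$. The latter vector has norm at most that of the Riemannian gradient, because the chart is 1-Lipschitz. Hence

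$$\sum_{t<T}\|y_t\|^2\le2L^9\delta^2+2TL^2r^4\le L^{10}\delta^2.\tag{3}$$

*Case 1: some eigenvalue has absolute value less than $\gamma$.* Let $e$ be a corresponding unit eigenvector. By (3), some $t<L^{16}$ has $\|y_t\|\le L^{-3}\delta$. For this $t$, (2) gives $|\langle e,\mathbf Hz_t\rangle|\le L^{-3}\delta$. Therefore

$$\big|\langle e,g\rangle/\delta+\langle\mathbf J^\top e,\xi\rangle\big|\le2L^{-3}.$$

By (C2), this confines $\xi$ to a fixed slab of width at most $4L^{-2}$. By (1), its probability is at most $4/L$.

*Case 2: all eigenvalues have absolute value at least $\gamma$.* Then $\mathbf He=\lambda e$ for a unit vector $e$ and some $\lambda\in[\gamma,L]$. By (C2), there is $a$ with $\mathbf Ja=e$ and $\|a\|\le L$.

Suppose that both $\xi$ and $\xi'=\xi+\theta a$ give quiet stages, and mark the second run by primes. Define

$$\Delta_t=z_t'-z_t,\qquad q(\Delta)=\delta\theta\langle e,\Delta\rangle+\tfrac12\Delta^\top\mathbf H\Delta.$$

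Then $\nabla q(\Delta_t)=y_t'-y_t$. Put $s_t=\Delta_{t+1}-\Delta_t$, so that $\|s_t\|\le4r$. Applying (C4) to both runs gives $\|\nabla q(\Delta_t)-\mathbf Ms_t\|\le4Lr^2$. Consequently

$$q(\Delta_{t+1})-q(\Delta_t)\ge\tfrac12s_t^\top(\mathbf M+\mathbf M^\top+\mathbf H)s_t-16Lr^3\ge-16Lr^3.$$

Since $q(\Delta_0)=0$, every $t\le T$ satisfies

$$\frac{\|\nabla q(\Delta_t)\|^2}{\gamma}\ge\nabla q(\Delta_t)^\top\mathbf H^{-1}\nabla q(\Delta_t)=\frac{\delta^2\theta^2}{\lambda}+2q(\Delta_t)\ge\frac{\delta^2\theta^2}{L}-32TLr^3.$$

By (3) for both runs, some $t<T$ has $\|\nabla q(\Delta_t)\|^2\le4L^{10}\delta^2/T$. Thus

$$\theta^2\le4L^{-7}+32L^{-8}\le L^{-6}.$$

The quiet values of $\xi$ therefore meet each line parallel to $a$ in a set of diameter at most $L^{-2}$. By (1), their probability is at most $1/L$. □

**(Reversing the walk)** The whole run, including $w=w_\nu$, is a function of $(w_0,\nu,\xi_1,\dots,\xi_K)$. Given $\nu$ and the increments, the law of $w_0$ is the data distribution shifted by $-\delta\sum_{k\le\nu}\xi_k$.

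Consider instead the *forward law*, in which $w_0$ has the data distribution and is independent of $\nu$ and the increments, and $w$ is defined to be $w_\nu$. By smoothness, the total variation distance between the two joint laws is at most

$$\frac\delta\sigma\,\mathbf E\Big\|\sum_{k\le\nu}\xi_k\Big\|\le\frac{\delta\sqrt K}\sigma\le L^{-2}.$$

We work under the forward law and run all $K$ stages. Each increment is now independent of the past, and $\nu$ is independent of the process. At a cost $\beta$ in probability, we assume that $(x_0,w_0)$ is interior.

**(Most stages are quiet)** Write $f_k=f(x_k,w_k)$, and let $G_k$ be the gain of stage $k$. Let $\tau$ be the first $k$ for which

$$\|w_k-w_0\|>1/(2L)\quad\text{or}\quad f_k<f_0-1/(2L).$$

For $k\le\tau$, condition (C1) gives $(x_{k-1},w_{k-1}+h)\in\Omega$ for all $\|h\|\le\delta$. In particular, $G_k\ge0$. Taylor expansion in the data gives, for $k\le\min(\tau,K)$,

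$$f_k-f_0=Z_k+R_k+\sum_{i\le k}G_i,\qquad |R_k|\le KL\delta^2=L^{-5},\tag{4}$$

where

$$Z_k=\delta\sum_{i\le\min(k,\tau)}\langle\nabla_wf(x_{i-1},w_{i-1}),\xi_i\rangle.$$

This is a martingale with $\mathbf EZ_K^2\le L^{-4}$. Also $\mathbf E\|w_K-w_0\|^2\le L^{-6}$. By Doob's inequality, outside an event of probability $17/L^2$,

$$\max_k|Z_k|\le1/(4L),\qquad \max_k\|w_k-w_0\|\le1/(2L).$$

In that case (4) implies $\tau>K$ and $\sum_{k\le K}G_k\le3$. At most $3/(L^8\delta^2)=3K/L^2$ stages are then not quiet. So, at a further cost $3/L^2$, stage $\nu$ is quiet.

The event $\{\tau\ge k\}$ is determined before $\xi_k$ is drawn. We may therefore apply Lemma 4.2 conditionally on the past at each stage and average over $\nu$. At a further cost $4/L$, we obtain

$$\mathbf H(x_{\nu-1},w_{\nu-1})\preceq-\gamma\mathbf I.$$

Including the change of law, the total failure probability is at most $\beta+21/L^2+4/L\le\beta+5/L$.

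**(Linear convergence)** Let $\phi(z)=f(x_{\nu-1}\oplus z,w)$. Quietness gives $\|\nabla\phi(0)\|^2\le L^9\delta^2$. By (C1), $\nabla^2\phi\preceq-\gamma\mathbf I/2$ on the ball $\|z\|\le\gamma/(4L)$.

Within this ball, $\phi(z)\ge\phi(0)$ forces $\|z\|\le4\|\nabla\phi(0)\|/\gamma\le4L^{21}\delta$. So the maximizer $z^*$ lies in the interior. By the path condition in (C3), the subsequent iterates cannot leave this component of the superlevel set.

Put $\Gamma(z)=\phi(z^*)-\phi(z)$. Strong concavity gives

$$\tfrac\gamma4\|z-z^*\|^2\le\Gamma(z)\le\|\nabla\phi(z)\|^2/\gamma.\tag{5}$$

Thus $\Gamma(0)\le L^{25}\delta^2\le\gamma/4$, and by (C3) each update multiplies $\Gamma$ by at most $1-\gamma/L$. This proves the distance bound for $x^*=x_{\nu-1}\oplus z^*$.

The Hessian bound follows because $x^*$ is critical and the chart is 1-Lipschitz. Finally, $f(x^*,w)\ge f_\nu\ge f_0-1/(2L)$. □

### 4.3 Inexact Updating

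**Proposition 4.3.** *On the event constructed in the proof of Theorem 4.1, let $\tilde x_t\in\mathcal M$ satisfy $\tilde x_0=x_\nu$ and $\|\tilde x_{t+1}-S_w(\tilde x_t)\|\le\zeta\le L^{-60}$. Then, for every $t$,*

$$\|\tilde x_t-x^*\|\le\exp\!\big(-t/(2L^{17})\big)+8L^{34}\zeta.$$

*Proof.* By (5) and $\|\nabla\phi(z)\|\le L\|z-z^*\|$, the function $\sqrt\Gamma$ is $L^9$-Lipschitz on the ball used above. An error $\zeta$ changes the chart coordinate by at most $2\zeta$. Writing $\Gamma_t$ for the gap at $\tilde x_t$, we get

$$\sqrt{\Gamma_{t+1}}\le(1-\tfrac12L^{-17})\sqrt{\Gamma_t}+2L^9\zeta.$$

By induction, $\sqrt{\Gamma_t}\le e^{-t/(2L^{17})}\sqrt{\Gamma_0}+4L^{26}\zeta$. This keeps the corresponding superlevel set well inside the ball and above level $\ell$, so the induction continues. Now apply (5). □

### 4.4 Tensor CCA

**Theorem 4.4.** *Let $\kappa\ge2$ and $\sigma,\eta\in(0,1]$, and let the data $w$ be $\sigma$-smooth. Suppose that, with probability at least $1-\beta$, they are $\kappa$-regular and $\rho(\iota(w),w)\ge1/\kappa$. Run Algorithm 1 with ALS sweeps and a suitable $L=\mathrm{poly}(N,\kappa,1/\sigma,1/\eta)$.*

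*Then the conclusions of Theorem 4.1 hold for $f=\rho$ with probability at least $1-\beta-\eta$. In particular, the loadings come within $\epsilon$ of a nondegenerate local maximum of the observed correlation after*

$$\mathrm{poly}(N,\kappa,1/\sigma,1/\eta)\,\log(2/\epsilon)$$

*arithmetic operations, simultaneously for all $\epsilon\in(0,1)$.*

*Proof.* Let $\mathcal W$ be the set of $2\kappa$-regular data and let $\ell=1/(2\kappa)$. Adding $h$ changes each norm in the definition of regularity by at most $\|h\|$. The assumed event therefore gives an interior pair when $L\ge2\kappa$.

It remains to verify (C1)–(C4) with a constant $\mathrm{poly}(m,\kappa)$, since $m\le N$ and a sweep costs $\mathrm{poly}(N)$ operations. Write $A=\mathbf Xu/\|\mathbf Xu\|$ and $B=\mathbf Yv/\|\mathbf Yv\|$.

**(Smoothness)** The function $F$ is the cosine of the angle between $(\mathbf X+h_X)\bigotimes_j(U_j+z_j)$ and its counterpart for $\mathbf Y$. For $\|z\|,\|h\|\le1/(4\kappa)$, both vectors have norm at least $1/(4\kappa)$, and their first three derivatives are bounded by $\mathrm{poly}(m,\kappa)$. This gives (C1) with a constant $L_1=\mathrm{poly}(m,\kappa)$. The same bounds show that the Riemannian gradient is $\mathrm{poly}(m,\kappa)$-Lipschitz on $\mathcal M$.

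**(Sensitivity to the data)** For a tangent vector $z$, let $\dot u,\dot v$ be the induced derivatives of $u,v$. They satisfy $\dot u\perp u$, $\dot v\perp v$ and $\|\dot u\|^2+\|\dot v\|^2=\|z\|^2$. Moreover,

$$\langle g,z\rangle=\frac{\langle B-\rho A,\mathbf X\dot u\rangle}{\|\mathbf Xu\|}+\frac{\langle A-\rho B,\mathbf Y\dot v\rangle}{\|\mathbf Yv\|}.$$

The perturbation $h=\big((B-\rho A)\dot u^\top,(A-\rho B)\dot v^\top\big)$ leaves $\mathbf Xu$ and $\mathbf Yv$ unchanged. Hence

$$z^\top\mathbf Jh\ge\frac{(1-\rho^2)\|z\|^2}{2\kappa},\qquad \|h\|=\sqrt{1-\rho^2}\,\|z\|.$$

Regularity gives $\sqrt{1-\rho^2}=\|B-\rho A\|\ge1/(4\kappa^2)$. Thus $\|\mathbf J^\top z\|\ge\|z\|/(8\kappa^3)$, which is (C2).

**(Sufficient ascent)** Consider the update of $U_j$, and mark new quantities by primes. The projection of $B$ onto the range of $\mathbf X_j$ is $\rho'A'$. So the update maximizes $\rho$ over this block, and

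$$\rho'-\rho=\tfrac12\rho'\|A'-A\|^2.\tag{6}$$

The correlation increases along the arc from $A$ to $A'$. Applying $\mathbf X_j^\dagger$ to this arc and normalizing gives the required path.

The singular values of $\mathbf X_j$ lie in $[1/(2\kappa),2\kappa]$, so $\|U_j'-U_j\|\le8\kappa^2\|A'-A\|$. Summing (6) over a sweep gives a gain of at least $\|x'-x\|^2/(256\kappa^5)$.

Each block of the gradient vanishes at an intermediate point of the sweep, within distance $\|x'-x\|$ of $x$. The Lipschitz bound therefore gives $\|g\|\le\mathrm{poly}(m,\kappa)\|x'-x\|$. This proves (C3).

For later use, the gradient in the block about to be updated is $g_j=\mathbf X_j^\top(\rho'A'-\rho A)/\|\mathbf Xu\|$. Since $\langle A,A'\rangle\ge0$, we have $\|\rho'A'-\rho A\|\ge\rho'\|A'-A\|/\sqrt2$. Hence

$$\|U_j'-U_j\|\le\mathrm{poly}(\kappa)\,\|g_j\|.\tag{7}$$

**(Linearization)** Take $L$ to be a large multiple of $m\kappa L_1$, and let $z,z',h$ be as in (C4). If there is no such triple, any large multiple of the identity serves as $\mathbf M$.

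The intermediate point $(z_1',\dots,z_j',z_{j+1},\dots,z_b)$ has norm at most $2r$ and maximizes $F(\cdot,h)$ over block $j$. There the block gradient vanishes and the block Hessian is negative semidefinite. Taylor expansion gives

$$\nabla_{z_j}F(z,h)=-\sum_{i\le j}\mathbf H_{ji}(z_i'-z_i)+O(L_1r^2),\qquad \mathbf H_{jj}\preceq3L_1r\,\mathbf I.$$

Let $\mathbf H_{\rm low}$ be the block lower triangular part of $\mathbf H$, including the diagonal blocks. Then $\mathbf M=3L_1r\,\mathbf I-\mathbf H_{\rm low}$ satisfies (C4). □

### 4.5 Initialization and Sample Size

Gaussian noise supplies every hypothesis of Theorem 4.4.

**Corollary 4.5.** *Let $w=\bar w+\sigma G$, where $0<\sigma\le1$, $G$ is standard Gaussian, and $\bar w$ is independent of $G$ with entries of second moment at most one. Assume $n\ge4\sum_jd_j+4$. Initialize at any fixed loadings, with the sign of $U_1$ chosen to make the correlation nonnegative.*

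*With probability at least $1-\eta$, Algorithm 1 comes within $\epsilon$ of a nondegenerate local maximum in $\mathrm{poly}(N,1/\sigma,1/\eta)\log(2/\epsilon)$ operations.*

*Proof.* By Markov's inequality, $\|w\|\le R:=\sqrt{2N/\eta}$ except with probability $\eta$. Put

$$k=2\sum_jd_j+2,\qquad C_0=(2m+2)R,\qquad t=\eta\sigma^2/(6C_0).$$

Take nets of mesh $t/(2C_0)$ on the $2m$ spheres and on the circle of coefficients $(\alpha_1,\alpha_2)$. Their product has at most $(6C_0/t)^k$ points.

At each point, conditionally on $\bar w$, the vector $\alpha_1\mathbf Xu+\alpha_2\mathbf Yv$ is Gaussian with covariance $\sigma^2\mathbf I_n$. Its norm is at most $t$ with probability at most $(t/\sigma)^n$. Since $n\ge2k$, the union bound is at most $(6C_0t/\sigma^2)^k\le\eta$. Passing from the net to all points changes the norm by at most $t/2$. So the data are $\max(R,2/t)$-regular.

At the fixed start, conditionally on $\bar w$ and $\mathbf Y$, the variable $\langle\mathbf Xu,\mathbf Yv\rangle/\|\mathbf Yv\|$ is normal with variance $\sigma^2$. Thus $|\rho|\ge\eta\sigma/R$ outside a further event of probability $\eta$.

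Apply Theorem 4.4 with $\beta=3\eta$, and replace $\eta$ by $\eta/4$. □

After scaling, this includes every Gaussian data array whose joint covariance is at least $\sigma^2\mathbf I$. The observations may be serially dependent, and their covariance need not be separable.

## 5 Lower Bounds

### 5.1 Data without Noise

We use a theorem of Ghosh and Hollender [9]. Given a symmetric rational matrix $\Theta$ and a tolerance $\epsilon$ written in binary, it is CLS-hard to find a probability vector $p$ such that

$$p_i>0\quad\Longrightarrow\quad(\Theta p)_i\ge\max_j(\Theta p)_j-\epsilon.\tag{8}$$

**Theorem 5.1.** *Given rational data and $\epsilon$ in binary, it is CLS-hard to find loadings within $\epsilon$ of a local maximum of $\rho$. This holds for $m=2$, even when the joint sample covariance has condition number at most $3$.*

*Proof.* Let $\Theta$ have size $k\ge3$. Let $\mathcal Q$ be the symmetric four-linear form with $\mathcal Q(a,a,a,a)=\sum_{ij}\Theta_{ij}a_i^2a_j^2$. Scale $\Theta$ and the tolerance so that $\mathcal Q$ has Frobenius norm at most $0.01$. Define $\mathcal T=\mathcal S+\mathcal Q$, where

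$$\mathcal S(a,b,c,e)=\langle a,b\rangle\langle c,e\rangle+\langle a,c\rangle\langle b,e\rangle+\langle a,e\rangle\langle b,c\rangle.$$

Take identity marginal covariances and cross-covariance $c_0\mathcal T$, with a small rational $c_0=1/\mathrm{poly}(k)$. The joint covariance is then diagonally dominant, with spectrum in $[1/2,3/2]$.

After clearing denominators, this matrix is a nonnegative integer combination of matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. Binary expansion writes each weight as a sum of polynomially many squares. So the matrix is, up to scale, the Gram matrix of integer data of polynomial size. For these data, $\rho=c_0\mathcal T(U_1,U_2,V_1,V_2)$.

Let $(a,b,c,e)$ be a local maximum of $\mathcal T$, with value $\lambda$. Local maxima of a bilinear form on two spheres are global. Hence $(a,b)$ is a top singular pair of the symmetric matrix $\mathcal T(\cdot,\cdot,c,e)$. With $t=\langle c,e\rangle$, this matrix is within $0.01$ of

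$$t\mathbf I+ce^\top+ec^\top,$$

whose eigenvalues are $2t+1$, $2t-1$ and $t$. Therefore $\big|\lambda-1-2|t|\big|\le0.01$.

The same holds for each of the six pairs, so their absolute inner products differ by at most $0.01$. Also $0.99\le\lambda\le3\max t^2+0.01$, where the maximum is over the pairs. All six absolute inner products therefore exceed $1/2$.

The top singular value of each contracted matrix is consequently simple. Since these matrices are symmetric, the four vectors agree up to sign. As $\lambda>0$, the vector $a$ locally maximizes $3+\sum_{ij}\Theta_{ij}a_i^2a_j^2$ on the sphere.

It follows that $p=(a_i^2)_i$ locally maximizes $p^\top\Theta p$ on the simplex, and so satisfies (8) with zero tolerance. Given an approximation of $p$ with coordinate error at most $\epsilon'$, set the coordinates at most $\epsilon'$ to zero and renormalize. This gives (8) once $\epsilon'\le\epsilon/\mathrm{poly}(k)$. □

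### 5.2 Plain ALS on Noisy Data

**Theorem 5.2.** *There are constants $c,C>0$ such that, for all large $k$, some deterministic data $\bar w$ of shape $k\times k\times2$, with $n=4k^2$ and entries in $[-1,1]$, have the following property. Let $w=\bar w+\sigma G$, where $\sigma=k^{-C}$ and $G$ is standard Gaussian.*

*With probability at least $c$, the data are $2$-regular and there is a start with $\rho\ge1/(2k)$ from which ALS stays at distance at least $e^{-k}$ from every stationary point for $e^{k/200}$ sweeps.*

*Proof.* **(Many circles of maxima)** Put

$$\mathcal T(a,b,c,e)=\mathcal S(a,b,c,e)-\sum_ia_ib_ic_ie_i.$$

Take identity marginal covariances and cross-covariance $(\mathcal T\otimes\mathbf I_2)/(4k)$. As a $k^2\times k^2$ matrix, $\mathcal T$ has norm at most $k+3$. So the joint covariance has spectrum in $[1/2,3/2]$. Let $[\bar{\mathbf X},\bar{\mathbf Y}]$ be its symmetric square root. Then

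$$\rho(x,\bar w)=\frac{\mathcal T(U_1,U_2,V_1,V_2)\langle U_3,V_3\rangle}{4k}.$$

By Hoeffding's inequality and greedy selection, there is a set $\mathcal C\subset\{\pm k^{-1/2}\}^k$ of size at least $e^{k/8}/2$ with $|\langle s,s'\rangle|\le1/2$ for distinct elements.

Let $e_\theta=(\cos\theta,\sin\theta)^\top$. For $s\in\mathcal C$, the points with $U_1=U_2=V_1=V_2=s$ and $U_3=V_3=e_\theta$ are stationary, with value $\rho_0=(3-1/k)/(4k)$.

The Riemannian Hessian of $\mathcal T$ there has diagonal blocks $-(3-1/k)\mathbf I$ and off-diagonal blocks $(1-1/k)\mathbf I$. Its eigenvalues are $-2/k$ and $-4+2/k$.

Use coordinates $(\theta,y)$, where $U_3=e_{\theta+\omega}$, $V_3=e_{\theta-\omega}$, and $y$ collects $\omega$ and the four chart coordinates at $s$. The Hessian of $\rho$ in $y$ at $y=0$ is at most $-\mathbf I/(2k^2)$. Nearby derivatives of $\rho$ of any fixed order are bounded by absolute constants.

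By the implicit function theorem, for $|\theta|,\|h\|\le1/\mathrm{poly}(k)$, the correlation for data $\bar w+h$ has a unique nearby maximizer $y_s(\theta,h)$ in $y$. The maximum value $\phi_s(\theta,h)$ has derivatives up to order four bounded by $\mathrm{poly}(k)$.

**(One circle remains almost flat at a point)** Define

$$\Psi_s(h)=\big(\partial_\theta\phi_s(0,h),\ \partial_\theta^2\phi_s(0,h)\big).$$

Then $\Psi_s(0)=0$. With $u_\theta=s\otimes s\otimes e_\theta$, the envelope formula gives

$$\nabla_h\phi_s(\theta,0)=\big((\bar{\mathbf Y}-\rho_0\bar{\mathbf X})u_\theta u_\theta^\top,\ (\bar{\mathbf X}-\rho_0\bar{\mathbf Y})u_\theta u_\theta^\top\big).$$

Both prefactors are independent of $s$ and have singular values in $[1/2,2]$. The first two derivatives of $u_\theta u_\theta^\top$ at zero are

$$(ss^\top)^{\otimes2}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad (ss^\top)^{\otimes2}\otimes\begin{pmatrix}-2&0\\0&2\end{pmatrix}.$$

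Since $\langle s,s'\rangle^4\le1/16$, the derivative of $(\Psi_s,\Psi_{s'})$ at zero has its four singular values between positive absolute constants whenever $s\ne s'$.

Choose $C$ so large that, on $\|G\|\le3\sqrt N$, the data are $2$-regular and each map $G\mapsto\Psi_s(\sigma G)/\sigma$ is within $1/k$ of its linear part in $C^1$. Put $\alpha=e^{-k/50}$, and let $E_s$ be the event

$$\|G\|\le3\sqrt N,\qquad \Psi_s(\sigma G)/\sigma\in[\alpha^2,2\alpha^2]\times[-\alpha,\alpha].$$

For $s\ne s'$, condition on the component of $G$ orthogonal to the four rows of the linear part. On the remaining convex slice, the map is bi-Lipschitz with absolute constants. Thus $\Pr(E_s\cap E_{s'})=O(\alpha^6)$.

For a single $s$, condition similarly on the complement of its two rows. This component has norm at most $2\sqrt N$ with probability at least $3/4$. In that case the image of the unit disc contains a fixed neighborhood of zero, and a change of variables gives $\Pr(E_s)\ge c'\alpha^3$.

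Since $|\mathcal C|\alpha^3\to\infty$, the second moment inequality gives $\Pr(\bigcup_sE_s)\ge c$.

**(Slow motion)** On $E_s$, put $\psi(\theta)=\phi_s(\theta,\sigma G)$ and start at $(0,y_s(0,\sigma G))$. For a suitable radius $r=\alpha/\mathrm{poly}(k)$, Taylor expansion gives

$$\sigma\alpha^2/2\le\psi'(\theta)\le3\sigma\alpha^2\qquad(|\theta|\le r).$$

A nearby stationary point must satisfy $y=y_s(\theta,\sigma G)$ and $\psi'(\theta)=0$. So the coordinate ball of radius $r$ about the start contains none.

At any point of this ball with $\rho\ge\psi(0)$, we have $\psi(\theta)-\rho\le3\alpha^3$. Strong concavity in $y$ then gives $\|y-y_s\|\le\mathrm{poly}(k)\alpha^{3/2}$. The gradient obeys a bound of the same form, and by (7) so does the length of the next block update.

ALS is monotone, so in $e^{k/200}$ sweeps it moves at most $\mathrm{poly}(k)e^{k/200}\alpha^{3/2}=o(r)$. Since $e^{-k}=o(r)$, the theorem follows. □

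The start in Theorem 5.2 depends on the exact data. This is why Algorithm 1 lets the initialization rule see only $w_0$.

## 6 Applications

### 6.1 Higher-order Power Method

**Corollary 6.1.** *Let $\mathcal A$ be any real tensor with $N$ entries in $[-1,1]$, plus independent $N(0,\sigma^2)$ noise, where $0<\sigma\le1$. With probability at least $1-\eta$, Algorithm 1 with HOPM sweeps comes within $\epsilon$ of a nondegenerate local maximum of $\langle\mathcal A,x_1\otimes\cdots\otimes x_b\rangle$ over unit vectors in $\mathrm{poly}(N,1/\sigma,1/\eta)\log(2/\epsilon)$ operations.*

*Proof.* Let $R=\sqrt{2N/\eta}$ and divide the objective by $2R$. Let $\mathcal W$ be the ball of radius $2R$ and let $\ell=\eta\sigma/(4R)$. As in Corollary 4.5, a fixed start with the appropriate sign is interior with probability at least $1-2\eta$.

Condition (C1) is immediate, and $\|\mathbf J^\top z\|=\|z\|/(2R)$ gives (C2). Each update maximizes one block exactly and satisfies (6) with $A=x_j$. The proofs of (C3) and (C4) are therefore unchanged. Apply Theorem 4.1 and rescale $\eta$. □

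### 6.2 Gradient Ascent

**Corollary 6.2.** *Let $\varphi$ be a $C^3$ function on the ball of radius two in $\mathbb R^d$, bounded by $R\ge1$ together with its first three derivatives. Let $w\sim N(0,\sigma^2\mathbf I)$ with $0<\sigma\le1$. With probability at least $1-\eta$, Algorithm 1 with gradient steps comes within $\epsilon$ of a nondegenerate local maximum of $\varphi(x)+\langle w,x\rangle$ on the unit sphere, using $\mathrm{poly}(d,R,1/\sigma,1/\eta)\log(2/\epsilon)$ gradient evaluations.*

*Proof.* Let $\mathcal W$ be the ball of radius $2\sqrt{d/\eta}$ and let $\ell=-2$. Divide the objective by $R'=R+2\sqrt{d/\eta}$. Every start is interior with probability at least $1-\eta$. Condition (C1) is immediate, and $\mathbf J\mathbf J^\top=R'^{-2}\mathbf I$.

Take $S_w(x)=x\oplus\alpha g$ with a small absolute constant $\alpha$. Taylor expansion gives (C3). In the setting of (C4), we have $z'-z=\alpha\nabla_zF(z,h)+O(r^2)$, so $\mathbf M=\mathbf I/\alpha$ works. Apply Theorem 4.1 and rescale $\eta$. □

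## 7 Conclusion

A nondegenerate local optimum of TCCA can be computed to high accuracy in smoothed polynomial time, although the task is CLS-hard in the worst case. Noise does not remove every nearly degenerate region, but continuation along a random walk avoids such regions with high probability.

The guarantee concerns local optima, and its exponents are far too large to serve as a practical schedule. It remains open whether plain ALS, from a start independent of the data, also has smoothed polynomial complexity.
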